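\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{\bf Exact Quotas Cost Less Than One Sample per Group\\ in DPP-based Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition DPP ($P$-DPP) selects a diverse summary of a dataset that contains a prescribed number of points from each sensitive group.
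Celis et al.\ proposed it for fair data summarization and asked how the quotas affect the accuracy and the bias of what is later computed from the summary.
We answer this question for reconstruction and linear prediction, for any number of groups and with no assumption on the data.
We show that the expected residual of a $P$-DPP lies, in the semidefinite order, between the residuals of two unconstrained DPPs, whose average group counts are one below and one above the quotas.
Both bounds come from a convex program, and we determine the sharp thresholds.
We deduce that quotas give groups a proportional claim on accuracy: no coalition can substantially lower the expected error of all its members with a subspace whose dimension is a small fraction of its total quota.
We also give a deterministic polynomial time algorithm that finds one fair summary with such a guarantee against all coalitions at once.
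Finally, we show that the linear time algorithm of Celis et al.\ has a guarantee of the same kind on every input, with a logarithmic loss that it cannot avoid.
\end{abstract}

\section{Introduction}

A summary stands in for a dataset.
Other points are reconstructed from it, labels are collected on it, and models are trained on it.
A group of people that the summary describes badly can therefore be served badly by everything that follows.
To prevent under-representation, Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi \cite{CKSDKV18} proposed to take exactly $k_i$ points from the $i$-th of $p$ groups and, subject to these quotas, to choose a set with probability proportional to the squared volume that it spans.
The resulting distribution is called a $P$-DPP.

Quotas control who appears in a summary, but they do not obviously control how well anyone is summarized.
Without quotas, determinantal point processes (DPPs) are known to give nearly optimal low rank approximations \cite{DRVW06,GS12}, and their expected error has a closed form \cite{DKM20,MDK20}.
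We know of no such guarantee for $P$-DPPs on general data.
Celis et al.\ bound the KL-divergence from the unconstrained distribution when each group is very close to having rank $k_i$, and they close by asking how de-biasing a sampler affects the accuracy and the bias of a learning algorithm that uses it.

The KL-divergence cannot settle this question in general.
If the data consist of orthonormal vectors in $p$ large groups of equal size, and every quota is one, then an unconstrained sample is fair with probability $e^{-\Theta(p)}$.
A bound transferred from the unconstrained distribution by a change of measure therefore loses an exponential factor, even though the quotas do no harm here.
Nor should one expect a usable exact formula, since the normalizing constant of a $P$-DPP is $\#$P-hard to compute \cite{CDKSV17}.

In this paper we measure the price of fairness in \emph{samples}.
One can meet the quotas on average by giving each group a weight and sampling from an unconstrained DPP, and the error of that process is explicit.
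Our main result (Theorem~\ref{thm:main}) says that meeting the quotas exactly costs less than one sample per group.
If the reweighted DPP takes on average at most $k_i-1+\frac{1}{k_i+1}$ points from each group $i$, then the $P$-DPP is at least as accurate in every direction of the feature space.
If it takes at least $k_i+1$, then the comparison is reversed.
No multiplicative factor is lost, and both thresholds are optimal for every value of $k_i$.
The proof rests on a conditioning inequality for real stable polynomials (Theorem~\ref{thm:conditioning}), which applies to all strongly Rayleigh measures.

We then study how accuracy is divided among the groups.
Suppose that someone proposes to replace the summary by a subspace $W$, and that each group reports the fraction of its error that $W$ would remove.
We prove that these fractions, weighted by the quotas less at most one, add up to at most $\dim W$ (Theorem~\ref{thm:proportional}).
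For one group this is essentially the optimal bound for volume sampling \cite{GS12}.
For many groups it is a form of proportional fairness, which the $P$-DPP achieves although its definition mentions only counts and volumes.
This guarantee concerns expected errors.
We also show that a single fair summary satisfies it for all $W$ simultaneously, up to a factor of $8$, and that one can be found in deterministic polynomial time with a larger constant (Theorem~\ref{thm:single}).
Lastly, we analyze the Sample and Project algorithm of \cite{CKSDKV18} without the balance condition used there (Theorem~\ref{thm:sap}).

\subsection{Related Work}

Work on $P$-DPPs has concentrated on sampling \cite{CDKSV17,CKSDKV18}.
Chen and Liu \cite{CL26} recently gave an FPRAS for mixed discriminants and matroid-constrained DPPs, so $P$-DPPs can now be approximately sampled in polynomial time for any $p$.
Our subject is the quality of the sample.

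For a single group, the error of volume sampling was bounded in \cite{DRVW06,GS12}.
The expected residual of a DPP of random size is a ridge resolvent \cite{DKM20,MDK20}, and \cite{DKM20} passes from this formula to bounds on the total error of $k$-DPPs.
A similar formula holds approximately for sub-Gaussian sketches of matrices with large stable rank \cite{DLLM20}.
Fair versions of PCA and column subset selection \cite{STMSV18,MOT24,SVWZ24} minimize the loss of the worst-off group and impose no quotas.
Bhaskara et al.\ \cite{BMPVW25} minimize the total error over subspaces that take $k_i$ directions from the span of group $i$; these directions need not be data points.
Our notion of proportionality is modeled on the core in public budgeting and clustering \cite{FGM16,CFLM19}.

Several of our tools are borrowed.
Eliminating the variables of a stable polynomial one at a time goes back to Gurvits \cite{Gur08}, who used it to bound a coefficient; we use it to bound a ratio of coefficients, with no loss at any step.
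Writing a strongly Rayleigh count as a sum of independent Bernoulli variables is standard \cite{BBL09,KKO21}, and our thresholds come from Darroch's rule for the mode of such a sum \cite{Dar64}.
Section~\ref{sec:single} uses the interlacing and barrier method of Marcus, Spielman and Srivastava \cite{MSS15a,MSS15b}, which was applied to unconstrained column subset selection in \cite{CXX24}.
Our algorithm uses the constructive solution of the Kadison--Singer problem by Ezeunala and Jiang \cite{EJ26} (see also \cite{Kat26}), together with the known devices of repeated halving \cite{NOU16} and of selecting one vector from each block \cite{BL19}.
With one group, Sample and Project is adaptive sampling \cite{DV06}, also called randomly pivoted Cholesky, for which bounds stronger than Theorem~\ref{thm:sap} are known \cite{CETW25,Epp26}.
The volume comparison in our analysis of it is in the spirit of \cite{DPW13}.

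\section{Our Model}\label{sec:model}

The dataset $X$ has $m$ points and is partitioned into groups $X_1,\ldots,X_p$.
Each $x\in X$ has a feature vector $v_x\in\R^n$.
For $S\subseteq X$, the matrix $V_S$ has rows $v_x$ for $x\in S$, and $G(S):=\det(V_SV_S^\top)$ is the geometric diversity of $S$, with $G(\emptyset)=1$.
We write $A_i:=\sum_{x\in X_i}v_xv_x^\top$.
Given positive integers $k_1,\ldots,k_p$ with sum $k$, the \emph{fair} sets are
\[\cB:=\{S\subseteq X: |S\cap X_i|=k_i \text{ for all } i\}.\]
Throughout, the quotas are \emph{feasible}, meaning that $G(S)>0$ for some $S\in\cB$.
This is exactly what is needed for the following definition to make sense.

\begin{definition}[$P$-DPP \cite{CKSDKV18}]
The $P$-DPP is the distribution on $\cB$ with $\Prob[S]\propto G(S)$.
We denote expectation under it by $\E^\star$.
When $p=1$ it is called the $k$-DPP.
\end{definition}

\noindent
We judge a summary by what it leaves unexplained.

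\begin{definition}[Residual and Group Error]
For a subspace $W\subseteq\R^n$, let $\Pi_W$ be the orthogonal projection onto $W^\perp$.
The error of group $i$ is
\[\err_i(W):=\sum_{x\in X_i}\norm{\Pi_Wv_x}^2=\Tr(A_i\Pi_W).\]
For $S\subseteq X$, the residual $\Pi_S$ and the error $\err_i(S)$ are those of $W=\spn\{v_x:x\in S\}$.
\end{definition}

\subsection{Meeting the Quotas on Average}

Our benchmark is a DPP with no constraints, in which the groups carry weights.

\begin{definition}[Reweighted DPP]
For $\lambda\in\R_{>0}^p$, the $\lambda$-DPP is the distribution on all subsets of $X$ with $\Prob[S]\propto G(S)\prod_i\lambda_i^{|S\cap X_i|}$.
We set
\[M(\lambda):=\sum_{i=1}^p\lambda_iA_i,\qquad R(\lambda):=(I+M(\lambda))^{-1},\qquad \tau_i(\lambda):=\Tr(A_iR(\lambda)),\qquad \ell_i(\lambda):=\lambda_i\tau_i(\lambda).\]
\end{definition}

\noindent
Both distributions can be read off from one polynomial.
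Proofs of the lemmas are collected in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:generating}
For every symmetric matrix $B$ and all scalars $(w_x)_{x\in X}$,
\[\det\Big(I+B+\sum_{x\in X}w_xv_xv_x^\top\Big)=\sum_{S\subseteq X}G(S)\det(I+\Pi_SB\Pi_S)\prod_{x\in S}w_x.\]
\end{lemma}

\noindent
Put $w_x=\lambda_i$ for $x\in X_i$ and $B=tuu^\top$, and take logarithmic derivatives at $t=0$.
This recovers the known formulas for the $\lambda$-DPP:
\[\E\,|S\cap X_i|=\ell_i(\lambda),\qquad \E\,\Pi_S=R(\lambda),\qquad \E\,\err_i(S)=\tau_i(\lambda).\]
Weights with prescribed average counts are found by convex minimization in $p$ variables.

\begin{lemma}\label{lem:weights}
Let $0<c_i<k_i$ for all $i$.
The convex function
$\psi(y):=\log\det(I+\sum_ie^{y_i}A_i)-\sum_ic_iy_i$
attains its minimum on $\R^p$.
At a minimizer, the weights $\lambda_i=e^{y_i}$ satisfy $\ell_i(\lambda)=c_i$ for all $i$.
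\end{lemma}

\section{Price of Fairness}\label{sec:price}

Define
\[\kappa_i:=\frac{k_i^2}{k_i+1}=k_i-1+\frac1{k_i+1},\]
so that $\kappa_i>k_i-1$ and $\kappa_i\ge k_i/2$.

\begin{theorem}[One Sample per Group]\label{thm:main}
For every dataset, every partition, all feasible quotas and every $\lambda\in\R^p_{>0}$, the following hold.
\begin{enumerate}
\item[(a)] If $\ell_i(\lambda)\le\kappa_i$ for all $i$, then $\E^\star\Pi_S\preceq R(\lambda)$.
More generally, for every matrix $U$ with $n$ rows,
\[\E^\star\det(U^\top\Pi_SU)\le\det(U^\top R(\lambda)U).\]
\item[(b)] If $\ell_i(\lambda)\ge k_i+1$ for all $i$, then $\E^\star\Pi_S\succeq R(\lambda)$.
\item[(c)] Already for $p=1$, and for each value of the quota, (a) is false with any larger threshold and (b) is false with any smaller one.
\end{enumerate}
\end{theorem}

\noindent
By Lemma~\ref{lem:weights} there are always weights $\lambda^-$ with $\ell_i(\lambda^-)=\kappa_i$ for all $i$.
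If the quotas $k_i+2$ are also feasible, there are weights $\lambda^+$ with $\ell_i(\lambda^+)=k_i+1$ for all $i$, and then
\begin{equation}\label{eq:sandwich}
R(\lambda^+)\preceq\E^\star\Pi_S\preceq R(\lambda^-),\qquad \tau_i(\lambda^+)\le\E^\star\err_i(S)\le\tau_i(\lambda^-)\quad\text{for all } i.
\end{equation}
No sampler can do much better than (a).
Indeed, $\Tr R(\lambda)=n-\sum_i\ell_i(\lambda)$ and $\Tr\Pi_S\ge n-|S|$, so a distribution on sets of size $k$ can satisfy $\E\,\Pi_S\preceq R(\lambda)$ only if $\sum_i\ell_i(\lambda)\le k$.

\subsection{Notions of Stability and Barriers}

A real polynomial $g$ in $d$ variables is \emph{stable} if it does not vanish when all the variables have positive imaginary part.
We use the following standard facts \cite{Wag11,MSS15b}.
If $B_1,\ldots,B_d\succeq0$, then $\det(I+\sum_jz_jB_j)$ is stable.
Differentiating a stable polynomial, or setting a variable to a real number, gives a stable polynomial or zero.
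A stable polynomial in one variable has only real roots.

As in \cite{MSS15b}, a point $a\in\R^d$ is \emph{above the roots} of $g$ if $g>0$ on $a+\R^d_{\ge0}$, and the \emph{barrier} in direction $i$ is $\Phi_i^g:=\partial_ig/g$.

\begin{lemma}[Partial Fractions]\label{lem:fractions}
Let $g$ be stable, let $a$ be above its roots, and let $i,j$ be indices, possibly equal.
There are $\alpha_1,\ldots,\alpha_D>0$, not depending on $i$, and $c,w_1,\ldots,w_D\ge0$ such that
\[g(a+se_j)=g(a)\prod_{l=1}^D(1+\alpha_ls),\qquad \Phi^g_i(a+se_j)=c+\sum_{l=1}^D\frac{w_l}{1+\alpha_ls}.\]
\end{lemma}

\noindent
In particular, above the roots every barrier is nonnegative and nonincreasing in every coordinate.
Since $\partial_jg=g\,\Phi^g_j$ and $\partial_i\Phi_j^g=\partial_j\Phi_i^g$, at a point above the roots where $\partial_jg>0$ we have
\begin{equation}\label{eq:derivative}
\Phi_i^{\partial_jg}=\Phi_i^g+\frac{\partial_j\Phi_i^g}{\Phi_j^g}\le\Phi^g_i.
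\end{equation}
We also need to know where the mode of a sum of Bernoulli variables lies.

\begin{lemma}[Darroch \cite{Dar64}]\label{lem:darroch}
Let $N$ be a finite sum of independent Bernoulli variables and let $k\ge1$ be an integer.
If $\E N\le k^2/(k+1)$, then $\Prob[N=k]\le\Prob[N=k-1]$.
If $\E N\ge k$, then $\Prob[N=k]\ge\Prob[N=k-1]$.
\end{lemma}

\subsection{A Conditioning Inequality}

We impose the quotas one at a time.
If a group's quota exceeds its average count by enough, then imposing it lowers all the other barriers.
These include the error that we want to bound, and also the average counts of the remaining groups.
The hypothesis therefore survives for the next group, and no loss accumulates.

\begin{theorem}[Conditioning Inequality]\label{thm:conditioning}
Let $g(z_1,\ldots,z_p,t)$ be a stable polynomial with nonnegative coefficients.
Let $h(t)$ be the coefficient of $z_1^{k_1}\cdots z_p^{k_p}$ in $g$, and suppose that $h(0)>0$.
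Let $\lambda\in\R_{>0}^p$ and $a=(\lambda,0)$.
\begin{enumerate}
\item[(a)] If $\lambda_i\Phi_i^g(a)\le\kappa_i$ for all $i\le p$, then $h'(0)/h(0)\le\Phi^g_t(a)$.
\item[(b)] If $\lambda_i\Phi_i^g(a)\ge k_i+1$ for all $i\le p$, then $h'(0)/h(0)\ge\Phi^g_t(a)$.
\end{enumerate}
\end{theorem}

\noindent
For a strongly Rayleigh measure, part (a) says the following.
Conditioning the counts of disjoint sets to equal $k_1,\ldots,k_p$, when their means are at most $\kappa_1,\ldots,\kappa_p$, cannot make an element outside these sets more likely.

\begin{proof}
Let $\tilde g(z_2,\ldots,z_p,t)$ be the coefficient of $z_1^{k_1}$ in $g$, and let $\tilde a=(\lambda_2,\ldots,\lambda_p,0)$.
Since $h(0)>0$ and all coefficients are nonnegative, $a$ is above the roots of $g$ and $\tilde g(\tilde a)>0$.
Moreover $\tilde g=\frac1{k_1!}\partial_1^{k_1}g|_{z_1=0}$ is stable.
We claim that for each remaining variable $i\in\{2,\ldots,p,t\}$,
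\begin{equation}\label{eq:step}
\Phi_i^{\tilde g}(\tilde a)\le\Phi_i^g(a)\ \text{ in case (a)},\qquad \Phi_i^{\tilde g}(\tilde a)\ge\Phi_i^g(a)\ \text{ in case (b)}.
\end{equation}
Given the claim, $\tilde g$ satisfies the hypotheses with one group fewer.
The theorem then follows by induction on $p$, the case $p=0$ being an equality.

To prove \eqref{eq:step}, apply Lemma~\ref{lem:fractions} with $j=1$ and substitute $s=\lambda_1(y-1)$.
With $q_l:=\lambda_1\alpha_l>0$ we obtain
\[g(\lambda_1y,\tilde a)=g(a)\prod_l(1-q_l+q_ly).\]
The left side is positive for $y>0$, so $q_l\le1$.
Let $N$ be a sum of independent Bernoulli variables with means $q_l$, and let $N_l$ be the same sum without its $l$-th term.
Then $\E N=\sum_lq_l=\lambda_1\Phi_1^g(a)$, and the two formulas of Lemma~\ref{lem:fractions} become the polynomial identities
\[g(\lambda_1y,\tilde a)=g(a)\,\E\,y^N,\qquad \partial_ig(\lambda_1y,\tilde a)=g(a)\Big(c\,\E\,y^N+\sum_lw_l\,\E\,y^{N_l}\Big).\]
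The coefficients of $y^{k_1}$ on the left sides are $\lambda_1^{k_1}\tilde g(\tilde a)>0$ and $\lambda_1^{k_1}\partial_i\tilde g(\tilde a)$.
Hence $\Prob[N=k_1]>0$ and
\[\Phi_i^{\tilde g}(\tilde a)=c+\sum_lw_l\,\frac{\Prob[N_l=k_1]}{\Prob[N=k_1]},\qquad\text{whereas}\qquad\Phi_i^g(a)=c+\sum_lw_l.\]
It remains to compare each ratio with $1$, using
\[\Prob[N=k_1]=(1-q_l)\,\Prob[N_l=k_1]+q_l\,\Prob[N_l=k_1-1].\]
In case (a) we have $\E N_l\le\E N\le\kappa_1$, so the ratio is at most $1$ by Lemma~\ref{lem:darroch}.
In case (b) we have $\E N_l\ge\E N-1\ge k_1$, so the ratio is at least $1$ by the same lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z:=\sum_{S\in\cB}G(S)>0$ and $R:=R(\lambda)$.
For $u\in\R^n$ consider the stable polynomial
\[g(z,t):=\det\big(I+M(z)+tuu^\top\big).\]
By Lemma~\ref{lem:generating} its coefficients are nonnegative and $h(t)=Z\,(1+t\,\E^\star u^\top\Pi_Su)$.
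At $a=(\lambda,0)$ we have $\lambda_i\Phi_i^g(a)=\ell_i(\lambda)$ and $\Phi_t^g(a)=u^\top Ru$.
Theorem~\ref{thm:conditioning} now gives (b) and the first statement of (a).

Next let $U$ have columns $u_1,\ldots,u_d$.
Let $D_j(B)$ be the $j$-th leading principal minor of $U^\top BU$, with $D_0=1$.
We may assume that $\E^\star D_d(\Pi_S)>0$, and then $\E^\star D_j(\Pi_S)>0$ for all $j$.
For $1\le j\le d$ define
\[g_j(z,t):=\partial_{t_1}\cdots\partial_{t_{j-1}}\det\Big(I+M(z)+\sum_{l<j}t_lu_lu_l^\top+tu_ju_j^\top\Big)\Big|_{t_1=\cdots=t_{j-1}=0}.\]
This polynomial is stable and has nonnegative coefficients.
Its coefficient of $z_1^{k_1}\cdots z_p^{k_p}$ is $Z\,\E^\star[D_{j-1}(\Pi_S)+tD_j(\Pi_S)]$, and $g_j(\lambda,t)=\det(I+M(\lambda))\,(D_{j-1}(R)+tD_j(R))$.
Since $g_{j+1}(z,0)=\partial_tg_j(z,0)$, inequality \eqref{eq:derivative} shows that $\lambda_i\Phi_i^{g_j}(a)\le\ell_i(\lambda)\le\kappa_i$ for all $i$ and $j$.
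Theorem~\ref{thm:conditioning}(a) gives
\[\frac{\E^\star D_j(\Pi_S)}{\E^\star D_{j-1}(\Pi_S)}\le\frac{D_j(R)}{D_{j-1}(R)},\]
and the product over $j$ completes (a).

For (c), take one group with quota $k$.
First let the data be $e_1,\ldots,e_k,\sqrt\eps\,e_0$, where the $e_j$ are orthonormal, and let $\lambda>k$.
Then
\[\E^\star e_0^\top\Pi_Se_0=\frac1{1+k\eps}>\frac1{1+\lambda\eps}=e_0^\top R(\lambda)e_0,\]
while $\ell_1(\lambda)=\frac{k\lambda}{1+\lambda}+\frac{\lambda\eps}{1+\lambda\eps}$ tends to $k^2/(k+1)$ as $\lambda\to k$ and $\eps\to0$.
Second, let the data be $e_1,\ldots,e_L,Le_0$ with $L\ge k$, and let $\lambda=k/(L+1)$.
Then
\[\E^\star e_0^\top\Pi_Se_0=\frac{1}{1+L^2k/(L-k+1)}<\frac1{1+L^2\lambda}=e_0^\top R(\lambda)e_0,\]
while $\ell_1(\lambda)=\frac{L\lambda}{1+\lambda}+\frac{L^2\lambda}{1+L^2\lambda}$ tends to $k+1$ as $L\to\infty$.
\end{proof}

\subsection{Comparison with the $k$-DPP}

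Combining the two directions of Theorem~\ref{thm:main} compares a fair summary with one that ignores the groups entirely.
Let $A:=\sum_iA_i$, and let $\mathbf 1$ be the all-ones vector.

\begin{corollary}\label{cor:kdpp}
Let $k'\ge1$ be an integer, and let $\nu>0$ satisfy $\sum_i\ell_i(\nu\mathbf 1)=k'+1$.
If $\ell_i(\nu\mathbf 1)\le\kappa_i$ for all $i$, then
\[\E^\star\Pi_S\preceq\E_{S\sim k'\text{-DPP}}\,\Pi_S.\]
In particular, if the quotas are equal and $A_i\preceq\frac\alpha pA$ for all $i$, this conclusion holds for every integer $1\le k'\le\frac{k-p}{\alpha}-1$.
\end{corollary}

\begin{proof}
Part (a) of Theorem~\ref{thm:main} shows that the left side is at most $(I+\nu A)^{-1}$.
Part (b), applied to the trivial partition with quota $k'$, shows that the right side is at least $(I+\nu A)^{-1}$.
This quota is feasible because $k'+1=\Tr(\nu A(I+\nu A)^{-1})<\operatorname{rank}A$.
For the last statement, summing over $i$ gives $\alpha\ge1$.
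Thus $k'+1<k\le\operatorname{rank}A$, a suitable $\nu$ exists, and $\ell_i(\nu\mathbf 1)\le\frac\alpha p(k'+1)\le\frac kp-1<\kappa_i$.
\end{proof}

\subsection{The Effect on Learning}

Suppose that the labels are $y_x=\langle w,v_x\rangle$.
A learner sees the labels of the summary and returns the interpolant of least norm, $w_S=(I-\Pi_S)w$.

If $w$ is independent of $S$ and $\E\,ww^\top=I$, then the mean squared prediction error at a point $u$ is $u^\top\Pi_Su$, and the total on group $i$ is $\err_i(S)$.
So \eqref{eq:sandwich} bounds from both sides the risk of each group and of each individual, including individuals outside the dataset.

For a fixed $w$, consider ridge regression on the \emph{whole} dataset with group weights $\lambda^-$,
\[\hat w:=\arg\min_{w'}\ \norm{w'}^2+\sum_i\lambda^-_i\sum_{x\in X_i}(\langle w',v_x\rangle-y_x)^2=(I-R(\lambda^-))w.\]
Then $\E^\star w_S-\hat w=(R(\lambda^-)-\E^\star\Pi_S)w$.
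By Theorem~\ref{thm:main}, the matrix on the right is positive semidefinite, and its trace is $k-\sum_i\kappa_i<p$, however large $k$ is.
In this sense quotas act on the average model as a reweighting of the groups' losses, with the weights given by Lemma~\ref{lem:weights}.

Gaussian label noise of variance $\sigma^2$ is covered by appending to each $v_x$ a private coordinate equal to $\sigma$.
This replaces $G(S)$ by $\det(V_SV_S^\top+\sigma^2I)$ and allows $k>n$.
With the weights and the $P$-DPP of the extended vectors, the leading $n\times n$ block of the upper bound in \eqref{eq:sandwich} reads, by the Woodbury identity,
\[\E^\star\big(I+\sigma^{-2}V_S^\top V_S\big)^{-1}\preceq\Big(I+\sum_i\frac{A_i}{\sigma^2+1/\lambda_i^-}\Big)^{-1}.\]
The left side is the expected posterior covariance of a standard Gaussian $w$.

\section{From Representation to Proportional Accuracy}\label{sec:proportional}

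A group that holds a share of the summary should receive a corresponding share of its benefit, and so should a coalition of groups with similar data.
To state this, define
\[\gain(a,b):=\max\{0,\,1-b/a\}\quad\text{for } a>0,\qquad\gain(0,b):=0.\]
This is the fraction of an error $a$ that is saved by switching to an alternative with error $b\ge0$.
It is nondecreasing in $a$.

\subsection{A Guarantee for $P$-DPPs}

\begin{theorem}[Proportional Accuracy]\label{thm:proportional}
For every dataset, every partition, all feasible quotas and every subspace $W\subseteq\R^n$,
\[\sum_{i=1}^p\kappa_i\,\gain\big(\E^\star\err_i(S),\,\err_i(W)\big)\le\dim W.\]
\end{theorem}

\noindent
Thus, if a nonempty coalition $T$ of groups chooses any subspace $W$ of dimension at most $\eps\sum_{i\in T}\kappa_i$, where $\eps<1$, then some $i\in T$ has $\E^\star\err_i(S)\le\err_i(W)/(1-\eps)$.
The subspace need not be spanned by data points or respect any quotas.
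For $p=1$ and $r<\kappa_1$, the expected error is within a factor $\frac{\kappa_1}{\kappa_1-r}$ of the best rank $r$ approximation.
This matches the factor $\frac{k+1}{k+1-r}$ of \cite{GS12} up to two samples.

The theorem follows from Theorem~\ref{thm:main} and the first part of the next lemma.
The second part will be used in Section~\ref{sec:single}.

\begin{lemma}\label{lem:coalition}
Let $\lambda\in\R_{>0}^p$ and let $W$ be a subspace.
\begin{enumerate}
\item[(i)] $\sum_i\ell_i(\lambda)\gain(\tau_i(\lambda),\err_i(W))\le\dim W$.
\item[(ii)] If $\Pi_SM(\lambda)\Pi_S\preceq I$, then $\sum_i\ell_i(\lambda)\gain(\err_i(S),\err_i(W))\le2\dim W$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:proportional}]
By Lemma~\ref{lem:weights}, choose $\lambda$ with $\ell_i(\lambda)=\kappa_i$ for all $i$.
Theorem~\ref{thm:main}(a) gives $\E^\star\err_i(S)\le\tau_i(\lambda)$ for all $i$.
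Now apply Lemma~\ref{lem:coalition}(i) and the monotonicity of $\gain$.
\end{proof}

\noindent
No fair sampler achieves $c\dim W$ on the right side with a constant $c<1$.
To see this, let every group have $L$ points and let $v_x=e_0+e_x$, with all these unit vectors orthogonal.
Every $S\in\cB$ has $\err_i(S)=(L-k_i)\frac{k+2}{k+1}$, and the line $W=\spn\{e_0\}$ has $\err_i(W)=L$.
As $L\to\infty$ the left side tends to $\sum_i\kappa_i/(k+2)$, which tends to $1$ as the quotas grow.

\subsection{One Summary for All Coalitions}\label{sec:single}

A guarantee in expectation allows each particular sample to fail some groups.
Often only one summary is ever published, and then we want it to satisfy all coalitions at once.

\begin{theorem}[A Single Summary]\label{thm:single}
For every dataset, every partition and all feasible quotas, there is a set $S\in\cB$ with $G(S)>0$ such that
\[\sum_{i=1}^pk_i\,\gain\big(\err_i(S),\,\err_i(W)\big)\le8\dim W\qquad\text{for every subspace } W.\]
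For rational data, a set $S\in\cB$ that satisfies this inequality with $2^{25}$ in place of $8$ can be found in deterministic polynomial time.
\end{theorem}

\noindent
Neither constant depends on the number of groups, even when every quota is one.
We prove existence here and give the algorithm in Section~\ref{sec:algorithm}.
By Lemma~\ref{lem:coalition}(ii), it is enough to find a fair set that satisfies one spectral inequality.
We need two more lemmas, the first of which we quote.

\begin{lemma}[Interlacing \cite{MSS15a,MSS15b}]\label{lem:interlacing}
Let $P_1,\ldots,P_L$ be real polynomials of the same degree with positive leading coefficients, all of whose convex combinations have only real roots.
Then for some $j$ the largest root of $P_j$ is at most the largest root of $P_1+\cdots+P_L$.
\end{lemma}

\begin{lemma}[Barrier Shift]\label{lem:shift}
Let $g$ be stable with $\partial_jg\not\equiv0$, let $a$ be above its roots, and let $\delta>0$ satisfy $\Phi_j^g(a)\le\frac1{2\delta}$.
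Then $a-\delta e_j$ is above the roots of $\partial_jg$, and $\Phi_i^{\partial_jg}(a-\delta e_j)\le\Phi_i^g(a)$ for all $i$.
\end{lemma}

\begin{proof}[Proof of existence in Theorem~\ref{thm:single}]
By Lemma~\ref{lem:weights}, choose $\lambda$ with $\ell_i(\lambda)=k_i/4$ for all $i$.
Write $M=M(\lambda)$ and $\tau_i=\tau_i(\lambda)$.
We will find $S\in\cB$ with $G(S)>0$ and $\Pi_SM\Pi_S\preceq I$, and Lemma~\ref{lem:coalition}(ii) then gives the constant $8$.

Let $f(z):=\det(I+M(z))$ and $F:=\partial_1^{k_1}\cdots\partial_p^{k_p}f$.
By feasibility $F\not\equiv0$.
The point $\lambda$ is above the roots of $f$, and $\Phi_i^f(\lambda)=\tau_i$.
Apply Lemma~\ref{lem:shift} $k_j$ times in each direction $j$, with $\delta=1/(2\tau_j)$.
The barriers never increase, so its hypothesis holds every time.
We arrive at a point above the roots of $F$ whose $j$-th coordinate is $\lambda_j-k_j/(2\tau_j)=-\lambda_j$.
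Hence
\begin{equation}\label{eq:positive}
F(t\lambda)>0\qquad\text{for all } t\ge-1.
\end{equation}

For positive semidefinite $B_1,\ldots,B_k$, define
\[H[B_1,\ldots,B_k](t):=\partial_{w_1}\cdots\partial_{w_k}\det\Big(I+tM+\sum_{s=1}^kw_sB_s\Big)\Big|_{w=0}.\]
This polynomial has degree at most $n$, and by stability it is zero or has only real roots.
It is linear in each $B_s$, being an iterated directional derivative of the determinant.
Assign $k_i$ of the $k$ slots to group $i$, and start with $A_i$ in each of them.
Then $H(t)=F(t\lambda)$, which is positive on $[-1,0]$ by \eqref{eq:positive}.
If instead each slot $s$ holds $v_{x_s}v_{x_s}^\top$ for a point $x_s$ of its group, then Lemma~\ref{lem:generating}, applied to the list $v_{x_1},\ldots,v_{x_k}$, shows that $H=0$ when this list is linearly dependent.
Otherwise $S=\{x_1,\ldots,x_k\}\in\cB$ and
\begin{equation}\label{eq:leaf}
H(t)=G(S)\det(I+t\,\Pi_SM\Pi_S).
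\end{equation}

We fill the slots with points one at a time, keeping $H$ positive on $[-1,0]$.
Suppose that the next slot holds $A_i$.
Then $H=\sum_{x\in X_i}H_x$, where $H_x$ has $v_xv_x^\top$ in this slot.
Each $H_x$ is a sum of polynomials of the form \eqref{eq:leaf}, so either $H_x=0$ or $H_x(0)>0$.
For the nonzero ones, put $P_x(y):=y^nH_x(-1/y)$, which has degree $n$ and a positive leading coefficient.
A convex combination of the $H_x$ is obtained by placing a positive semidefinite matrix in the slot, so all convex combinations of the $P_x$ have only real roots.
All roots of $\sum_xP_x=y^nH(-1/y)$ are less than $1$.
By Lemma~\ref{lem:interlacing} the same holds for some $P_x$, which means that $H_x$ is positive on $[-1,0]$.

When all slots are filled, the polynomial \eqref{eq:leaf} is positive on $[-1,0]$.
Hence $G(S)>0$ and all eigenvalues of $\Pi_SM\Pi_S$ are less than $1$.
\end{proof}

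\subsection{Our Reweight and Halve Algorithm}\label{sec:algorithm}

The preceding proof evaluates mixed discriminants, so it does not directly give an efficient algorithm.
Algorithm~\ref{alg:halve} reaches the same spectral inequality by means of the following result.

\begin{theorem}[Ezeunala and Jiang {\cite[Theorem 1.1]{EJ26}}]\label{thm:ej}
Given rational Hermitian matrices $Q_1,\ldots,Q_J$ of rank at most one, signs $s\in\{\pm1\}^J$ with $\big\|\sum_js_jQ_j\big\|\le13\,\big\|\sum_jQ_j^2\big\|^{1/2}$ can be found in deterministic polynomial time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Reweight and Halve}\label{alg:halve}
\begin{algorithmic}[1]
\State Let $\theta=2^{-22}$, and let $N=2^L$ satisfy $2m\le N<4m$.
\State For each $i$, let $\lambda_i$ be the largest integer power of $4$ with $\lambda_i\Tr A_i\le\theta$.
\While{some $i$ has $\ell_i(\lambda)<\theta k_i/4$}
\State $\lambda_i\gets4\lambda_i$
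\EndWhile
\State Find a rational $P$ with $\frac12I\preceq P(I+M(\lambda))P^\top\preceq I$. Put $a_x=\sqrt{\lambda_i}\,Pv_x$ for $x\in X_i$.
\State Let $n_x$ be the least power of $4$ that is at least $\max\{1,N\norm{a_x}^2/(8\theta)\}$.
\State For each $i$, list $n_x$ copies of $a_x/\sqrt{n_x}$ for every $x\in X_i$. Pad with zeros to length $Nk_i$.
\For{$j=0,\ldots,L-1$}
\State Split each list into pairs $(a,b)$, and view each pair as a vector $u\in\R^{2n}$.
\State Sign the matrices $uu^\top$ of all the pairs together, using Theorem~\ref{thm:ej}.
\State From each pair keep $a$ if its sign is $+1$, and keep $b$ otherwise.
\EndFor
\State Let $S'$ be the set of points with a surviving copy. \textbf{Return} any $S\in\cB$ containing $S'$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:single}]
\emph{Reweighting.}
Initially $\ell_i(\lambda)\le\theta$ for all $i$.
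Increasing $\lambda_i$ decreases $R(\lambda)$.
So while $\lambda_i$ grows by a factor of $4$, the value $\ell_i$ grows by at most this factor and no other $\ell_j$ grows.
Hence $\ell_i(\lambda)\le\theta k_i$ throughout.
The potential
\[\log\det(I+M(\lambda))-\sum_ik_i\log\lambda_i\]
has derivative $\ell_i(\lambda)-k_i\le-\frac12$ with respect to $\log\lambda_i$, so each iteration lowers it by at least $\log2$.
Its initial value is at most polynomial in the input length.
By Lemma~\ref{lem:generating} it is always at least $\log G(S_0)$, for any $S_0\in\cB$ with $G(S_0)>0$, and $G(S_0)$ is a rational number of polynomial length.
The loop therefore ends after polynomially many iterations, with $\theta k_i/4\le\ell_i(\lambda)\le\theta k_i$ for all $i$.
Write $M=M(\lambda)$.

\smallskip\noindent\emph{Splitting.}
To find $P$, factor $I+M=CDC^\top$ over the rationals, with $C$ unit triangular and $D$ diagonal, and multiply $C^{-1}$ on the left by a rational approximation of $D^{-1/2}$ from below.
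Since $P^\top P\preceq R(\lambda)$, we have $\sum_{x\in X_i}\norm{a_x}^2\le\theta k_i$.
Also $n_x\le1+N\norm{a_x}^2/(2\theta)$, so list $i$ has at most $m+Nk_i/2\le Nk_i$ entries before padding.
All listed vectors are rational and have squared norm at most $8\theta/N$.

\smallskip\noindent\emph{Halving.}
Let $Y_j$ be $2^j$ times the sum of $aa^\top$ over the vectors $a$ that survive $j$ rounds.
Then $Y_0=PMP^\top\preceq I$.
Suppose that $\norm{Y_j}\le2$.
In round $j$ every pair has $\norm u^2\le16\theta/N$ and $uu^\top\preceq2\operatorname{diag}(aa^\top,bb^\top)$.
Therefore
\[\Big\|\sum(uu^\top)^2\Big\|\le\frac{16\theta}N\cdot\frac4{2^j},\qquad\text{and the signs satisfy}\qquad\Big\|\sum s\,uu^\top\Big\|\le104\sqrt{\frac{\theta}{N2^j}}.\]
The matrices $\sum s\,aa^\top$ and $\sum s\,bb^\top$ are the diagonal blocks of this signed sum, so
\[\norm{Y_{j+1}-Y_j}=2^j\Big\|\sum s\,(aa^\top-bb^\top)\Big\|\le208\sqrt{\theta2^j/N}.\]
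These bounds, summed over $j<L$, give less than $208\sqrt\theta/(\sqrt2-1)<\frac14$.
By induction $\norm{Y_j}\le2$ in every round, and $\norm{Y_L-Y_0}\le\frac14$.

\smallskip\noindent\emph{The output.}
At the end list $i$ has $k_i$ entries, so $|S'\cap X_i|\le k_i$ and $S$ exists.
We have $Y_L=PM'P^\top$, where $M'$ is a nonnegative combination of the matrices $v_xv_x^\top$ with $x\in S'$.
Moreover
\[PM'P^\top\succeq PMP^\top-\tfrac14I\succeq PMP^\top-\tfrac12P(I+M)P^\top,\]
so $M'\succeq\frac12(M-I)$.
Since $\Pi_SM'\Pi_S=0$, it follows that $\Pi_SM\Pi_S\preceq I$.
Lemma~\ref{lem:coalition}(ii), together with $\ell_i(\lambda)\ge\theta k_i/4$, gives the constant $8/\theta=2^{25}$.
\end{proof}

\subsection{Sample and Project without Balance}

The Sample and Project algorithm of \cite{CKSDKV18} runs in time $O(mnk)$.
Starting from $S=\emptyset$, it picks a group $i$ whose quota is unfilled, and adds $x\in X_i$ to $S$ with probability $\norm{\Pi_Sv_x}^2/\err_i(S)$.
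When $\err_i(S)=0$, we let it add any new point of $X_i$.
The choice of group may depend on the earlier steps.
For $\beta$-balanced data, \cite{CKSDKV18} bounds its output probabilities by $\beta^{2k}\prod_ik_i!$ times those of the $P$-DPP.
Its accuracy can be bounded directly, on every input.
Write $\log_+y:=\log\max\{1,y\}$.

\begin{theorem}\label{thm:sap}
For every subspace $W$ and every $\eta\in(0,1)$, the output $S$ of Sample and Project satisfies
\[\E\sum_{i=1}^pk_i\log_+\frac{\err_i(S)}{\err_i(W)+\eta\Tr A_i}\le\dim W\cdot\log\frac1\eta.\]
\end{theorem}

\begin{proof}
Let $r=\dim W$ and $Q:=\Pi_W+\eta(I-\Pi_W)$.
Put $q_i:=\Tr(A_iQ)$, so that $0<q_i\le\err_i(W)+\eta\Tr A_i$.
Suppose that step $j$ adds the point $x_j$ of group $i_j$ to the set $S_{j-1}$.
Let $d_j:=\|\Pi_{S_{j-1}}v_{x_j}\|^2$ and $b_j:=v_{x_j}^\top Qv_{x_j}$, and let $\xi_j:=\log_+(d_j/b_j)$, with $\xi_j=0$ if $d_j=0$.

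We first bound $\sum_j\xi_j$ on every run.
Let $J=\{x_j:d_j>b_j\}$.
The compression of $Q$ to the span of $J$ has at most $r$ eigenvalues different from $1$, and they are at least $\eta$.
Hence
\[\prod_{x_j\in J}b_j\ \ge\ \det(V_JQV_J^\top)\ \ge\ \eta^r\det(V_JV_J^\top)\ \ge\ \eta^r\prod_{x_j\in J}d_j.\]
The first inequality is Hadamard's.
The last holds by Gram--Schmidt, because the points of $J$ that precede $x_j$ lie in $S_{j-1}$.
Thus $\sum_j\xi_j\le r\log(1/\eta)$.

Now condition on the history before step $j$, including $i=i_j$, and suppose that $\err_i(S_{j-1})>0$.
The sampling rule gives $\E[b_j/d_j]\le q_i/\err_i(S_{j-1})$.
The function $y\mapsto\log_+(1/y)$ is convex and nonincreasing, so Jensen's inequality gives
\[\E[\xi_j]\ge\log_+\big(\err_i(S_{j-1})/q_i\big).\]
This also holds when $\err_i(S_{j-1})=0$.
Finally, $\err_i(S_{j-1})\ge\err_i(S)$, and group $i$ is picked exactly $k_i$ times.
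Taking expectations and summing over $j$ proves the theorem.
\end{proof}

\noindent
The factor $\log(1/\eta)$ is necessary for this algorithm.
Let $e,e',e_1,\ldots,e_p$ be orthonormal and let $L^2\ge\max\{4p,9\}$.
Group $i$ has quota one and consists of the vectors $u_i=L^{2i}e+L^{-1}e_i$ and $e'$.
Process the groups in increasing order.
The squared distance from $e$ to $\spn\{u_1,\ldots,u_{i-1}\}$ is $(1+\sum_{j<i}L^{4j+2})^{-1}\ge\frac12L^{2-4i}$, so that from $u_i$ is at least $L^2/2$.
With probability at least $1-2p/L^2\ge\frac12$, the algorithm never picks $e'$, and then $\err_i(S)=1$ for all $i$.
But the plane $W=\spn\{e,e'\}$ has $\err_i(W)=L^{-2}$ for all $i$.
For $\eta=L^{-4p-2}$, the left side in Theorem~\ref{thm:sap} is at least $\frac p2\log(L^2/3)\ge\frac p2\log L$, and the right side is at most $12p\log L$.
For large $p$, this example also shows that Sample and Project does not satisfy the inequality of Theorem~\ref{thm:proportional}.

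\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:generating}}
\begin{proof}
The left side is affine in each $w_x$, because $v_xv_x^\top$ has rank at most one.
So its coefficient of $\prod_{x\in S}w_x$ equals the coefficient of $w^{|S|}$ in $\det(I+B+wV_S^\top V_S)$.
Work in an orthonormal eigenbasis of $V_S^\top V_S$.
If the rank of this matrix is less than $|S|$, then the coefficient and $G(S)$ both vanish.
Otherwise the coefficient is the product of the nonzero eigenvalues, which is $G(S)$, times the determinant of the compression of $I+B$ to the kernel, which is $\det(I+\Pi_SB\Pi_S)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
By Lemma~\ref{lem:generating},
$\psi(y)=\log\sum_SG(S)\exp\big(\sum_i(|S\cap X_i|-c_i)y_i\big)$,
which is convex.
Fix $S_0\in\cB$ with $G(S_0)>0$, and let $G_0>0$ be the least diversity of a subset of $S_0$.
Keeping only the term $S=\bigcup_{i:y_i>0}(S_0\cap X_i)$, we get
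\[\psi(y)\ge\log G_0+\sum_i\min\{c_i,k_i-c_i\}\,|y_i|.\]
So $\psi$ attains its minimum, and there $0=\partial_i\psi=\ell_i(\lambda)-c_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fractions}}
\begin{proof}
The polynomial $s\mapsto g(a+se_j)$ is positive for $s\ge0$ and has only real roots, which gives the factorization.
It follows that $\Phi_j^g(a)=\sum_l\alpha_l\ge0$.
As $j$ and $a$ are arbitrary, all barriers are nonnegative above the roots.

If all coordinates of $z$ have positive imaginary part, then $g$, as a polynomial in $z_i$ alone, has no zero in the open upper half-plane.
Hence $\operatorname{Im}\Phi_i^g(z)\le0$.
Let $\phi(s):=\Phi_i^g(a+se_j)$.
For $\operatorname{Im}s>0$ we have $g(a+se_j)\ne0$, so $\operatorname{Im}\phi(s)\le0$ by continuity.
A real rational function with this property has only simple poles with positive residues, and its polynomial part is $c-bs$ with $b\ge0$.
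Indeed, any other leading term at a real pole or at infinity would make $\operatorname{Im}\phi$ positive along some ray in the upper half-plane.
The poles of $\phi$ are among the numbers $-1/\alpha_l$, so $\phi(s)=c-bs+\sum_lw_l/(1+\alpha_ls)$ with $w_l\ge0$.
Finally, $\phi(s)\ge0$ for all $s\ge0$, which forces $b=0$ and $c\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:darroch}}
We include a short proof, based on the reduction of Hoeffding \cite{Hoe56}.
\begin{proof}
The difference $\Delta:=\Prob[N=k]-\Prob[N=k-1]$ is a symmetric function of the Bernoulli means $q_l$, and it is affine in each.
Fix the number of terms and $\mu=\sum_lq_l$.
Among the maximizers of $\Delta$, or among its minimizers, choose one with as many $q_l\in\{0,1\}$ as possible.
Suppose that two means $q,q'\in(0,1)$ differ.
With $q+q'$ fixed, $\Delta$ is an affine function of $qq'$, and it must be constant since $qq'$ can be moved in both directions.
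We could then move one of the two means to $0$ or $1$, a contradiction.
So it suffices to treat $N=b+\mathrm{Bin}(D,q)$, with integers $b,D\ge0$ and $0<q<1$.

Let $j=k-b$.
If $j\le0$, then $\mu\ge k$ and $\Delta\ge0$.
If $j>D$, then $\mu\le k-1$ and $\Delta\le0$.
Otherwise $\Delta$ has the sign of $(D+1)q-j$.
In that case $\Delta<0$ implies $\mu=b+Dq<k$, and $\Delta>0$ implies
\[\mu>b+\frac{jD}{D+1}\ge b+\frac{j^2}{j+1}=k-1+\frac1{j+1}\ge\frac{k^2}{k+1}.\]
Both assertions therefore hold in every case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coalition}}
\begin{proof}
We omit $\lambda$ from the notation and put $r=\dim W$.
For a set $T$ of groups, let $M_T:=\sum_{i\in T}\lambda_iA_i\preceq M$ have eigenvalues $\mu_1\ge\cdots\ge\mu_n\ge0$.
Since $\Pi_W$ is a projection of rank $n-r$,
\begin{equation}\label{eq:tail}
\sum_j\min\{1,\mu_j\}\le r+\sum_{j>r}\mu_j\le r+\Tr(M_T\Pi_W)=r+\sum_{i\in T}\lambda_i\err_i(W).
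\end{equation}

For (i), let $T=\{i:\tau_i>\err_i(W)\}$.
The sum to be bounded equals $\sum_{i\in T}\lambda_i(\tau_i-\err_i(W))$.
It is at most $r$ by \eqref{eq:tail}, because
\[\sum_{i\in T}\lambda_i\tau_i=\Tr(M_TR)\le\Tr\big(M_T(I+M_T)^{-1}\big)\le\sum_j\min\{1,\mu_j\}.\]

For (ii), the groups with $\err_i(S)\le\tau_i$ contribute at most $r$ by (i).
The remaining nonzero terms come from $T=\{i:\err_i(S)>\max\{\tau_i,\err_i(W)\}\}$.
For $i\in T$,
\[\ell_i\gain(\err_i(S),\err_i(W))=\frac{\lambda_i\tau_i}{\err_i(S)}\big(\err_i(S)-\err_i(W)\big)\le\lambda_i\big(\err_i(S)-\err_i(W)\big).\]
The $j$-th largest eigenvalue of $\Pi_SM_T\Pi_S$ is at most $\mu_j$, and it is at most $1$ by hypothesis.
So $\sum_{i\in T}\lambda_i\err_i(S)\le\sum_j\min\{1,\mu_j\}$, and by \eqref{eq:tail} these groups also contribute at most $r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
Let $a'=a-\delta e_j$.
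For any $y\in a+\R_{\ge0}^d$ we have $\Phi_j^g(y)\le\frac1{2\delta}$ by monotonicity.
So the numbers $\alpha_l$ of Lemma~\ref{lem:fractions} at $y$ satisfy $\delta\alpha_l\le\frac12$, and $g(y-\delta e_j)=g(y)\prod_l(1-\delta\alpha_l)>0$.
Thus $a'$ is above the roots of $g$, and $\Phi_j^g\ge0$ on $a'+\R^d_{\ge0}$.
If $\Phi_j^g$ vanished at a point of this set, then by monotonicity it would vanish on an orthant, giving $\partial_jg\equiv0$.
Hence $a'$ is above the roots of $\partial_jg$.

Now apply Lemma~\ref{lem:fractions} at $a$, and put $\rho_l:=\delta\alpha_l\le\frac12$.
We have
\[0<\Phi_j^g(a')=\sum_l\frac{\alpha_l}{1-\rho_l}\le\frac1\delta,\qquad\partial_j\Phi_i^g(a')=-\sum_l\frac{w_l\alpha_l}{(1-\rho_l)^2}\le0.\]
By \eqref{eq:derivative},
\[\Phi_i^{\partial_jg}(a')\le\Phi_i^g(a')+\delta\,\partial_j\Phi_i^g(a')=c+\sum_lw_l\frac{1-2\rho_l}{(1-\rho_l)^2}\le c+\sum_lw_l=\Phi_i^g(a).\qedhere\]
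\end{proof}

\section{Conclusion and Future Work}

We have determined the expected residual of a $P$-DPP to within one sample per group.
Changing the proportions of the groups has an effect that a convex program computes, and enforcing those proportions exactly adds a cost of less than one sample per group.
Quotas also give each coalition of groups a proportional guarantee on accuracy, in expectation for the $P$-DPP and with certainty for a summary that can be computed in polynomial time.

Some questions remain.
We do not know whether $\kappa_i$ can be replaced by $k_i$ in Theorem~\ref{thm:proportional}, although it cannot in Theorem~\ref{thm:main}.
The best constant in Theorem~\ref{thm:single} lies between $1$ and $8$, and the constant of our algorithm is far from practical.
Our results cover overlapping groups if each selected point counts toward only one quota, since a point can be copied into each of its groups.
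They do not cover the case in which a point counts toward all of its groups at once.
Finally, our account of learning is limited to squared loss in linear models, and it would be valuable to have a counterpart for classifiers trained on binary labels.

\begin{thebibliography}{99}\small

\bibitem{BMPVW25} A.~Bhaskara, S.~Mahabadi, M.~R. Pittu, A.~Vakilian, and D.~P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

\bibitem{BBL09} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567, 2009.

\bibitem{BL19} M.~Bownik and I.~Londner. On syndetic Riesz sequences. \emph{Israel J. Math.}, 233, 2019.

\bibitem{CXX24} J.-F. Cai, Z.~Xu, and Z.~Xu. Interlacing polynomial method for the column subset selection problem. \emph{Int. Math. Res. Not.}, 2024.

\bibitem{CDKSV17} L.~E. Celis, A.~Deshpande, T.~Kathuria, D.~Straszak, and N.~K. Vishnoi. On the complexity of constrained determinantal point processes. In \emph{APPROX/RANDOM}, 2017.

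\bibitem{CKSDKV18} L.~E. Celis, V.~Keswani, D.~Straszak, A.~Deshpande, T.~Kathuria, and N.~K. Vishnoi. Fair and diverse DPP-based data summarization. In \emph{ICML}, 2018. arXiv:1802.04023.

\bibitem{CFLM19} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019.

\bibitem{CL26} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

\bibitem{CETW25} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.

\bibitem{Dar64} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem{DKM20} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}, 2020.

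\bibitem{DLLM20} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. In \emph{NeurIPS}, 2020.

\bibitem{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247, 2006.

\bibitem{DV06} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix approximation. In \emph{APPROX/RANDOM}, 2006.

\bibitem{DPW13} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.

\bibitem{Epp26} E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

\bibitem{EJ26} E.~Ezeunala and H.~Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem{FGM16} B.~Fain, A.~Goel, and K.~Munagala. The core of the participatory budgeting problem. In \emph{WINE}, 2016.

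\bibitem{Gur08} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15, 2008.

\bibitem{GS12} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012.

\bibitem{Hoe56} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.

\bibitem{KKO21} A.~R. Karlin, N.~Klein, and S.~Oveis~Gharan. A (slightly) improved approximation algorithm for metric TSP. In \emph{STOC}, 2021.

\bibitem{Kat26} T.~Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture. arXiv:2609.18913, 2026.

\bibitem{MSS15a} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

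\bibitem{MSS15b} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.

\bibitem{MOT24} A.~Matakos, B.~Ordozgoiti, and S.~Thejaswi. Fair column subset selection. In \emph{KDD}, 2024. arXiv:2306.04489.

\bibitem{MDK20} M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{AISTATS}, 2020.

\bibitem{NOU16} S.~Nitzan, A.~Olevskii, and A.~Ulanovskii. Exponential frames on unbounded sets. \emph{Proc. Amer. Math. Soc.}, 144:109--118, 2016.

\bibitem{STMSV18} S.~Samadi, U.~Tantipongpipat, J.~Morgenstern, M.~Singh, and S.~Vempala. The price of fair PCA: One extra dimension. In \emph{NeurIPS}, 2018.

\bibitem{SVWZ24} Z.~Song, A.~Vakilian, D.~P. Woodruff, and S.~Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.

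\bibitem{Wag11} D.~G. Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.}, 48:53--84, 2011.

\end{thebibliography}

\end{document}
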